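\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,square]{natbib}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\PK}{\mathcal P(K)}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{What a covariance can learn: convergence rates of stable\\
non-Gaussian priors for impulse response estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel is stability-compatible when it is the covariance of some prior
concentrated on BIBO-stable impulse responses. We determine how fast the
priors sharing such a covariance can identify a system. Let $\varphi(\eps)$
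be the least squared norm, in the reproducing kernel Hilbert space (RKHS), of
a stable $\eps$-approximation of the true response. A Gaussian posterior can
contract at a regular rate $\eps_n$ only if $\varphi(C\eps_n)=O(n\eps_n^2)$
for some $C$. We prove that, over all stable priors, the restriction imposed
by the covariance is exactly $\log(1+\varphi(C\eps_n))=O(n\eps_n^2)$. The
result holds for every stability-compatible kernel and every family of stable
systems, with rates that may depend on the system. Every RKHS-stable kernel
violates the condition at a generic system. A compatible stationary kernel
with bounded spectral density $f$ satisfies it at all systems, at rate
$n^{-p/(2p+2)}$, if and only if $\log f$ belongs to weak $L^p$. The Szeg\H{o}
condition thus corresponds to the rate $n^{-1/4}$. For the exponentially
decaying kernels used in practice, a single prior is rate-optimal at every
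system among all priors with the same covariance. We also characterize the
covariances of priors that are consistent in the $\ell_1$ norm at every
stable system.
\end{abstract}

\section{Introduction}

In regularized system identification, knowledge about an unknown impulse
response is usually expressed by choosing a kernel \citep{PDN,COL}. If the
kernel is read as the covariance of a Gaussian prior, this choice fixes the
whole model. It then decides both whether the prior is concentrated on stable
systems \citep{KS} and how fast the posterior converges \citep{VZ,Castillo}.

Pillonetto and Bisiacco \citep{PB} recently separated the first of these
properties from Gaussianity. They proved that a kernel is the covariance of
some stable prior exactly when the stable elements of its reproducing kernel
Hilbert space (RKHS) are dense. These \emph{stability-compatible} kernels
include the radial-basis-function (RBF) kernel and the stationary kernels
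whose spectral density satisfies the Szeg\H{o} condition. The same authors
asked whether the new freedom improves estimation, and gave numerical evidence
that one non-Gaussian RBF prior outperforms the Gaussian tuned/correlated (TC)
prior on systems with late dynamics.

That comparison changes the covariance and the distribution at once, and it
leaves a basic question open. Once Gaussianity is dropped, infinitely many
stable priors share a given covariance. What does the covariance still
determine about the systems they can learn, and about the speed of learning?

Existing theory treats particular families of priors. For a Gaussian prior,
the cost of reaching a point is its squared RKHS norm \citep{VZ,Castillo}.
For products of $p$-exponential laws it is a power of another norm
\citep{ADH,ACE}. The closest work is that of Agapiou and Castillo \citep{AC},
who exploit the logarithmic cost of shifting a heavy-tailed coefficient. They
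obtain minimax rates on smoothness classes, up to logarithmic factors, for
series priors with independent coefficients and subexponentially decaying
scales. These results do not give a limit valid for all priors with a
prescribed covariance, and those of \citep{AC} cover neither stationary
kernels nor the exponential decay of TC.

Our main result answers the question. Take any family of stable systems and
any regular rates that some prior attains on it. The same rates are attained
by a stable prior with covariance $K$ if and only if the \emph{logarithm} of
the RKHS approximation cost of each system is at most of order $n\eps_n^2$.
Regular rates include all powers $n^{-a}$ with $0<a<1/2$. For the remaining
rates the answer is exact up to a factor $\sqrt{\log n}$.

This criterion gives a statistical meaning to the kernel classes of
\citep{PB}. Some covariances impose no restriction at all, and none of them is
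RKHS-stable. For stationary kernels we identify them by a necessary and
sufficient spectral condition. At the other extreme, kernels such as TC are so
restrictive that they admit a uniformly best prior, whose rates can be
polynomial where the Gaussian rates are logarithmic. A last result concerns
the BIBO norm: consistency at every stable system is possible exactly when the
stable elements of the RKHS are dense both in the RKHS and in $\ell_1$.

Section~\ref{sec:model} describes the experiment and
Section~\ref{sec:notions} introduces the notions of rate and cost.
Section~\ref{sec:main} proves the characterization.
Section~\ref{sec:free} studies the kernels that impose no restriction, and
Section~\ref{sec:best} the exponentially decaying ones.
Section~\ref{sec:bibo} deals with consistency in $\ell_1$. Conclusions follow,
and three proofs are deferred to the appendices.

\section{Impulse response estimation with a prescribed covariance}
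\label{sec:model}

We observe one trajectory of a system with impulse response $g\in\ell_1$,
\begin{equation}
y_t=\sum_{k=1}^\infty g_ku_{t-k}+w_t,\qquad t=1,\dots,n .
\end{equation}
The input $u=(u_t)_{t\in\mathbb Z}$ is known, including its past. Input and
noise are independent Gaussian white noises. Their variances are known, and
after rescaling we take both equal to one. Expectation under the system $g$ is
denoted by $\E_g$, or by $\E$ when $g$ is fixed.

A \emph{stable prior} is a Borel probability measure on $\ell_1$, not
depending on $n$ or on the data. For a positive semidefinite kernel $K$ on
$\mathbb N$, let $\PK$ be the set of stable priors with mean zero and
covariance $K$. The RKHS of $K$ is $\HK$, with norm $\|\cdot\|_K$. We use two
known facts. By Aronszajn's criterion \citep{Aronszajn}, $h\in\HK$ and
$\|h\|_K\le c$ if and only if
\begin{equation}\label{eq:aron}
\langle a,h\rangle^2\le c^2\,a^\top Ka
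\qquad\text{for all finitely supported }a .
\end{equation}
By \citep[Theorem~1]{PB}, $K$ is stability-compatible, that is
$\PK\neq\emptyset$, if and only if $\HK\cap\ell_1$ is dense in $\HK$. In that
case Gram--Schmidt gives an orthonormal basis of $\HK$ contained in $\ell_1$.

For $d\in\ell_1$, let $U_nd\in\mathbb R^n$ be the noise-free output of $d$,
let $Q_n(d)=\|U_nd\|_2^2$, and let
$\widehat d(\omega)=\sum_kd_ke^{-\mathrm ik\omega}$. We write
$d\mu=d\omega/2\pi$ on $[-\pi,\pi]$. When $g$ is the true system, the
posterior of a prior $\Pi$ is $d\Pi_n=\Lambda_n\,d\Pi/D_n$, where
\[
\Lambda_n(\theta)=\exp\Big\{\langle w,U_n(\theta-g)\rangle
-\tfrac12Q_n(\theta-g)\Big\},\qquad D_n=\int\Lambda_n\,d\Pi .
\]
One has $\E\Lambda_n(\theta)=1$ and
$\E[\Lambda_n(\theta)^{1/2}\mid u]=e^{-Q_n(\theta-g)/8}$. Hence, for any
$\alpha_j\ge0$,
\begin{equation}\label{eq:sqrt}
\E\Big[\Big(\sum_j\alpha_j\Lambda_n(\theta_j)\Big)^{1/2}\Bigm|u\Big]
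\le\sum_j\alpha_j^{1/2}e^{-Q_n(\theta_j-g)/8}.
\end{equation}
This way of controlling a discrete prior is classical \citep{BC,Walker}. The
dependence among the regressors is handled by the next lemma, proved in
Appendix~\ref{app:toeplitz}.

\begin{lemma}\label{lem:toep}
Let $d\in\ell_1\setminus\{0\}$ and $\tau,b,x>0$. Then
$\E Q_n(d)=n\|d\|_2^2$, $\operatorname{Var}Q_n(d)\le2n\|d\|_1^4$, and
\begin{align}
\Prob\big(Q_n(d)\le\tau n\big)&\le\sqrt{e\tau}\,/\,\|d\|_2,\label{eq:small}\\
\Prob\Big(Q_n(d)\le\frac n2\int\min(|\widehat d|,b)^2d\mu-2b^2x\Big)
&\le e^{-x}.\label{eq:lower}
\end{align}
\end{lemma}

\section{Rates and approximation cost}
\label{sec:notions}

Errors are measured in $\ell_2$, the norm underlying the usual FIT index. We
set $B(g,r)=\{\theta\in\ell_1:\|\theta-g\|_2\le r\}$.

\begin{definition}[Rate]
A \emph{rate} is a positive nonincreasing sequence $\eps=(\eps_n)$ tending to
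zero, with $n\eps_n^2$ nondecreasing. Its cumulative error is
$S_n=\sum_{t\le n}\eps_t^2$. The rate is \emph{regular} if
$S_n=O(n\eps_n^2)$.
\end{definition}

Any rate of order $n^{-a}(\log n)^b$ with $0\le a<1/2$ is regular. Every rate
satisfies
\[
\eps_1^2\le n\eps_n^2\le S_n\le n\eps_n^2(1+\log n),\qquad
S_n=o(n),\qquad |\log\eps_n|=O(S_n),
\]
where the last bound follows from $\eps_t^2\ge\eps_1^2/t$. Monotonicity also
gives
\begin{equation}\label{eq:dyadic}
\sum_{i=0}^kn_i\eps_{n_i}^2\le2S_{n_k}\qquad\text{when }n_i=2^in_0 .
\end{equation}

\begin{definition}[Attained rate]
A stable prior $\Pi$ \emph{attains} the rate $\eps$ at $g$ if
\[
\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \E_g\Pi_n\big(B(g,M\eps_n)\big)=1 .
\]
\end{definition}

This is the standard notion of posterior contraction \citep{GV}. The next
quantity is the decentering term of the Gaussian theory \citep{VZ}, restricted
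to stable approximants.

\begin{definition}[Approximation cost]
For $g\in\ell_1$ and $r>0$, with $\inf\emptyset=\infty$,
\[
\varphi_K(g,r)=\inf\big\{\|h\|_K^2:\ h\in\HK\cap\ell_1,\ \|h-g\|_2\le r\big\}.
\]
\end{definition}

\section{Characterization of the attainable rates}
\label{sec:main}

The following condition involves a kernel, a system and a rate: for some
$C<\infty$,
\begin{equation}\label{eq:log}
\log\big(1+\varphi_K(g,C\eps_n)\big)\le C\,S_n\qquad\text{for all }n.
\tag{L}
\end{equation}
For a regular rate, $S_n$ can be replaced by $n\eps_n^2$. The constant may
depend on $g$.

\begin{theorem}\label{thm:main}
Let $K$ be stability-compatible, let $\mathcal F\subset\ell_1$, and let a
regular rate $\eps(g)$ be assigned to each $g\in\mathcal F$. There is a prior
$\Pi\in\PK$ attaining $\eps(g)$ at every $g\in\mathcal F$ if and only if
\begin{enumerate}
\item some stable prior, with no constraint on its moments, attains $\eps(g)$
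at every $g\in\mathcal F$; and
\item every $g\in\mathcal F$ satisfies \eqref{eq:log} with the rate $\eps(g)$.
\end{enumerate}
In that case $\Pi$ can be chosen so that, for every $g\in\mathcal F$,
\begin{equation}\label{eq:loss}
\int\|\theta-g\|_2\,d\Pi_n(\theta)=O_P\big(\eps_n(g)\big).
\end{equation}
Without regularity, conditions 1 and 2 remain necessary, and they yield
\eqref{eq:loss} with $\sqrt{S_n/n}$ in place of $\eps_n$.
\end{theorem}

By \eqref{eq:loss}, the posterior mean converges at the same rate.
Condition~1 does not involve $K$, so \eqref{eq:log} is the entire effect of
the covariance.

\subsection{Necessity}

Condition~1 is obviously necessary. Condition~2 follows by combining the next
two lemmas. The first iterates, over dyadic sample sizes, the change of
measure behind \citep[Lemma~1]{GV} and \citep{Castillo}.

\begin{lemma}\label{lem:mass}
If a stable prior $\Pi$ attains a rate $\eps$ at $g$, then there is $C$ such
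that $\Pi(B(g,C\eps_n))\ge e^{-CS_n}$ for all $n$.
\end{lemma}

\begin{proof}
Choose $M$ and $n_0$ such that $B_n=B(g,M\eps_n)$ satisfies
$\E_g\Pi_n(B_n)\ge1/2$ for $n\ge n_0$. In particular $\Pi(B_{n_0})>0$.

Fix $n\ge n_0$ and $\theta\in B_n$, and put $p=\E_g\Pi_{2n}(B_{2n})$ and
$q=\E_\theta\Pi_{2n}(B_{2n})$. With $2n$ outputs, the Kullback--Leibler
divergence between the laws of the data under $g$ and $\theta$ is
$\frac12\E Q_{2n}(\theta-g)\le M^2n\eps_n^2$. By data processing it dominates
the divergence between Bernoulli laws with parameters $p$ and $q$, which is at
least $p\log(1/q)-\log2$. Thus $q\ge\frac14e^{-2M^2n\eps_n^2}$. The posterior
averages to the prior under the Bayesian joint law, so
\[
\Pi(B_{2n})=\int\E_\theta\Pi_{2n}(B_{2n})\,d\Pi(\theta)
\ge\tfrac14e^{-2M^2n\eps_n^2}\,\Pi(B_n)\ge e^{-C'n\eps_n^2}\,\Pi(B_n).
\]
Iterate along $n_i=2^in_0$. If $n_k\le n<n_{k+1}$, then \eqref{eq:dyadic}
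gives $\Pi(B_n)\ge\Pi(B_{n_{k+1}})\ge\Pi(B_{n_0})e^{-2C'S_n}$. For $n<n_0$ we
have $B_n\supset B_{n_0}$. Since $S_n\ge\eps_1^2$, the constant factor can be
absorbed in the exponent.
\end{proof}

The second lemma is the Chebyshev inequality of Marshall and Olkin \citep{MO}
for convex sets, in a form that keeps track of stability.

\begin{lemma}\label{lem:cheb}
Let $\Pi\in\PK$. If $A$ is a bounded Borel subset of $\ell_1$ with $\Pi(A)>0$,
then the conditional mean of $\theta$ given $A$ belongs to $\HK\cap\ell_1$.
Moreover,
\[
\Pi(B(g,r))\le\frac1{1+\varphi_K(g,r)}\qquad\text{for all }g\in\ell_1,\ r>0 .
\]
\end{lemma}

\begin{proof}
Let $p=\Pi(A)$ and $h=p^{-1}\int_A\theta\,d\Pi\in\ell_1$. Since $\Pi$ is
centered, Cauchy--Schwarz gives, for finitely supported $a$,
\[
\langle a,h\rangle^2
=p^{-2}\Big(\int\langle a,\theta\rangle(\mathbf 1_A-p)\,d\Pi\Big)^2
\le\frac{1-p}{p}\,a^\top Ka .
\]
By \eqref{eq:aron}, $h\in\HK$ and $p\le1/(1+\|h\|_K^2)$. For
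$A=B(g,r)\cap\{\|\theta\|_1\le R\}$, convexity gives $h\in B(g,r)$, so
$\|h\|_K^2\ge\varphi_K(g,r)$. Now let $R\to\infty$.
\end{proof}

For comparison, a centered Gaussian stable prior satisfies
$\Pi(B(g,r))\le\exp\{-\varphi_K(g,2r)/2\}$ \citep[Lemma~5.3]{VZrkhs}. By
Lemma~\ref{lem:mass}, it can attain $\eps$ at $g$ only if, for some $C$,
\begin{equation}\label{eq:gauss}
\varphi_K(g,C\eps_n)\le CS_n .
\end{equation}

\subsection{Sufficiency}

We first show that a measure with small covariance can be completed to one
with covariance exactly $K$, by adding mass that the data discard.

\begin{lemma}\label{lem:complete}
Let $K$ be stability-compatible and let $\Pi^0$ be a symmetric discrete
measure on $\HK\cap\ell_1$ with $\int(1+\|\theta\|_K^2)\,d\Pi^0\le1/2$. There
is a measure $\Gamma$ such that $\Pi^0+\Gamma\in\PK$ and, for every true
system $g\in\ell_1$ and every sequence $a_n=o(n)$,
\begin{equation}\label{eq:gamma}
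\int\|\theta-g\|_1\Lambda_n(\theta)\,d\Gamma(\theta)=o_P(e^{-a_n}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:aron}, the kernel $K^0=\int\theta\theta^\top d\Pi^0$ satisfies
$0\preceq K^0\preceq K/2$. Hence $K/2\preceq K-K^0\preceq K$, and the RKHS of
$K-K^0$ is $\HK$ with an equivalent norm. It therefore has an orthonormal
basis $\{\phi_r\}\subset\ell_1$, and $K-K^0=\sum_r\phi_r\phi_r^\top$.

Following the construction in \citep{PB}, let $\Gamma$ give mass $p_r/2$ to
each of $\pm\phi_r/\sqrt{p_r}$, where $\sum_rp_r\le1/2$. Place the remaining
probability at the origin. Then $\Pi^0+\Gamma\in\PK$. Choose the $p_r>0$ so
small that
\[
\sum_r\frac{\sqrt{p_r}}{\|\phi_r\|_2}<\infty,\qquad
\sum_r\big(p_r+\sqrt{p_r}\,\|\phi_r\|_1\big)^{1/2}<\infty .
\]
For any $g$, the sums of $\|\theta-g\|_2^{-1}$ and of
$(\Gamma\{\theta\}\|\theta-g\|_1)^{1/2}$ over the atoms $\theta\ne g$ are then
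finite. By \eqref{eq:small}, outside an event of probability $O(\sqrt\tau)$,
uniformly in $n$, all these atoms have $Q_n(\theta-g)>\tau n$. For such
inputs, \eqref{eq:sqrt} bounds the conditional mean of the square root of the
integral in \eqref{eq:gamma} by $O(e^{-\tau n/8})$. Apply Markov's inequality,
let $n\to\infty$, and then let $\tau\to0$.
\end{proof}

The main step converts an arbitrary reference prior $\nu$ into a prior with
covariance $K$.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Let $K$ be stability-compatible and let $\nu$ be a stable prior. Define
\[
\rho_n(g)=\min_{k\in\mathbb N}\Big\{n4^{-k}+k+\log\frac1{\nu(B(g,2^{-k}))}
+\log\big(1+\varphi_K(g,2^{-k})\big)\Big\}.
\]
There is $\Pi\in\PK$ such that, for every $g\in\ell_1$ with $\rho_n(g)=o(n)$,
\[
\int\|\theta-g\|_2\,d\Pi_n(\theta)=O_P\Big(\sqrt{\rho_n(g)/n}\Big).
\]
\end{proposition}

The difficulty is that $\varphi_K$ gives no bound on the gain of the
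approximants. Their errors may lie in very narrow frequency bands, which a
single trajectory excites unreliably. The selection below ensures that, for
each $g$, only a geometrically spaced sequence of atoms is affected.

\begin{proof}
\emph{Step 1: selection of the atoms.} A \emph{candidate} is a triple
$(c,h,k)$ with $c\in\ell_1$, $h\in\HK\cap\ell_1$ and $k\ge1$, such that
$\|h-c\|_2\le2^{-k}$ and $\nu(B(c,2^{-k}))>0$. Its length and its price are
\[
\lambda=k+\log\frac1{\nu(B(c,2^{-k}))}+\log(1+\|h\|_K^2),\qquad
L=\big\lceil(1+\|c\|_1)^2\lambda\big\rceil .
\]
Proceed in stages $L=1,2,\dots$ At stage $L$, as long as some candidate
$(c,h,k)$ of price $L$ has $\|h-h'\|_2>6\cdot2^{-k}$ for every previously
selected $h'$, select one such candidate. Number the selected candidates
$(c_j,h_j,k_j)$ in order of selection, with lengths $\lambda_j$ and prices
$L_j$.

Two selected candidates with the same $k$ have centers more than
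$4\cdot2^{-k}$ apart, so their balls $B(c_j,2^{-k})$ are disjoint. Therefore
\begin{equation}\label{eq:kraft}
\sum_je^{-\lambda_j}(1+\|h_j\|_K^2)
=\sum_je^{-k_j}\nu(B(c_j,2^{-k_j}))\le\sum_{k\ge1}e^{-k}<1 .
\end{equation}
In particular, stage $L$ ends after at most $e^L$ selections. Consequently,
every candidate $(c,h,k)$ of price $L$ admits an index $j$ with
\begin{equation}\label{eq:cover}
L_j\le L,\qquad\|h_j-c\|_2\le7\cdot2^{-k}.
\end{equation}
Let $\Pi^0$ give mass $\pi_j=\frac14e^{-4L_j}$ to each of $\pm h_j$. By
\eqref{eq:kraft}, Lemma~\ref{lem:complete} applies, and we set
$\Pi=\Pi^0+\Gamma$.

Fix $g$ and take $n$ so large that $\rho_n=\rho_n(g)$ is finite. Write
\[
\delta_n=\sqrt{\rho_n/n},\qquad G=1+\|g\|_1,\qquad d_j=h_j-g,\qquad
b_j=G(1+\|c_j\|_1).
\]
Considering separately $4^k\le\sqrt n$ and $4^k>\sqrt n$ shows that
$\rho_n\ge\max\{1,\frac13\log n\}$. Fix also $\eta\in(0,1)$. Below, $M$ is a
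sufficiently large constant depending only on $\eta$ and $G$.

\emph{Step 2: the denominator.} There is a candidate $(g,h,k)$ with
$n4^{-k}\le\rho_n$ and $\lambda\le2\rho_n$. By \eqref{eq:cover}, some $j$ has
$L_j\le3G^2\rho_n$ and $n\|d_j\|_2^2\le49\rho_n$. For this index,
$\E|\log\Lambda_n(h_j)|\le7\sqrt{\rho_n}+25\rho_n$. Since
$D_n\ge\pi_j\Lambda_n(h_j)$, Markov's inequality gives
\begin{equation}\label{eq:den}
\Prob\big(D_n\ge e^{-M\rho_n/8}\big)\ge1-\eta .
\end{equation}

\emph{Step 3: distant atoms are expensive or detectable.} Let
$J_n=\{j:\|d_j\|_2>M\delta_n\}$. We claim that, with probability at least
$1-\eta$,
\begin{equation}\label{eq:claim}
\max\{L_j,Q_n(d_j)\}\ge M\rho_n\qquad\text{for all }j\in J_n .
\end{equation}
Call $j$ \emph{ordinary} if $\|d_j\|_2>2\cdot2^{-k_j}$ and \emph{exceptional}
otherwise.

Let $j$ be ordinary and put $r_j=h_j-c_j$. Since $\|d_j-r_j\|_1\le b_j$, we
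have $|\widehat d_j|\le\min(|\widehat d_j|,b_j)+|\widehat r_j|$ at every
frequency. Hence
\[
\big\|\min(|\widehat d_j|,b_j)\big\|_{L^2(\mu)}
\ge\|d_j\|_2-2^{-k_j}\ge\tfrac12\|d_j\|_2 .
\]
Choose $x\ge1$ with $e^{1-x}\le\eta/2$, and apply \eqref{eq:lower} with $b_j$
and $x\lambda_j$. By \eqref{eq:kraft} and $\lambda_j\ge1$, the failure
probabilities sum to at most $e^{1-x}$. Since $b_j^2\lambda_j\le G^2L_j$, with
probability at least $1-\eta/2$ every ordinary index satisfies
\[
Q_n(d_j)\ge\tfrac18n\|d_j\|_2^2-2xG^2L_j .
\]
If $j\in J_n$ and $L_j<M\rho_n$, the right side is at least $M\rho_n$ as soon
as $M\ge8+16xG^2$.

Now let $i<j$ be exceptional. The selection rule gives
$\|h_i-h_j\|_2>6\cdot2^{-k_j}\ge3\|d_j\|_2$, and so $\|d_i\|_2>2\|d_j\|_2$.
The sum of $\|d_j\|_2^{-1}$ over the exceptional indices in $J_n$ is therefore
at most $2/(M\delta_n)$. By \eqref{eq:small} with $\tau=M\delta_n^2$, the
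probability that one of them has $Q_n(d_j)\le M\rho_n$ is at most
$2\sqrt{e/M}\le\eta/2$. This proves \eqref{eq:claim}.

\emph{Step 4: the numerator.} Let
$N_n=\sum_{j\in J_n}\pi_j\|d_j\|_2\Lambda_n(h_j)$, and note that
$\|d_j\|_2\le b_j\le Ge^{L_j}$. The event \eqref{eq:claim} depends only on the
input. On it, \eqref{eq:sqrt} and \eqref{eq:kraft} give
\[
\E[N_n^{1/2}\mid u]\le\sqrt G\sum_{j\in J_n}e^{-L_j}\,e^{-L_j/2-Q_n(d_j)/8}
\le\sqrt G\,e^{-M\rho_n/8}.
\]
Thus $N_n\le\eta^{-2}Ge^{-M\rho_n/4}$ with probability at least $1-2\eta$.
The same bound holds for the atoms $-h_j$, because $Q_n$ is even and Step~3
applies unchanged to the differences $h_j+g$. By \eqref{eq:gamma}, the
contribution of $\Gamma$ is at most $e^{-M\rho_n/4}$ with probability tending
to one. Combining these bounds with \eqref{eq:den}, for large $n$,
\[
\int\|\theta-g\|_2\,d\Pi_n\le M\delta_n+3\eta^{-2}Ge^{-M\rho_n/8}
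\]
with probability at least $1-6\eta$. For $M\ge24$ the exponential is at most
$1/n\le\delta_n$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $\nu$ be the prior in condition~1, and let $\Pi$ be given by
Proposition~\ref{prop:oracle}. Fix $g\in\mathcal F$, and let $C$ serve both in
\eqref{eq:log} and in Lemma~\ref{lem:mass} applied to $\nu$. For large $n$,
choose $k$ with $C\eps_n\le2^{-k}<2C\eps_n$. All four terms in the definition
of $\rho_n(g)$ are then $O(S_n)$. This gives \eqref{eq:loss} with
$\sqrt{S_n/n}$, which is $O(\eps_n)$ for a regular rate. Markov's inequality
under $\Pi_n$ shows that the rate is attained.
\end{proof}

\section{Kernels that impose no restriction}
\label{sec:free}

\subsection{General kernel conditions}

We call a stability-compatible kernel \emph{unrestrictive} at the rate $\eps$
if \eqref{eq:log} holds for every $g\in\ell_1$. For a regular rate, this means
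that on every family of systems where some prior attains $\eps$, so does a
prior with covariance $K$. The equivalence follows from
Theorem~\ref{thm:main}, since a point mass attains every rate at its own
location. It is enough to test the pure delays $e_j$, defined by
$e_j(i)=\delta_{ij}$.

\begin{proposition}\label{prop:delay}
A stability-compatible kernel is unrestrictive at $\eps$ if and only if, for
some $C$,
\begin{equation}\label{eq:delay}
\sup_j\ \log\big(1+\varphi_K(e_j,C\eps_n)\big)\le CS_n
\qquad\text{for all }n .
\end{equation}
Otherwise, the systems at which some prior in $\PK$ attains $\eps$ form a
meagre subset of $\ell_1$.
\end{proposition}

\begin{proof}
Let $E_C$ consist of the $g\in\ell_1$ whose $\ell_2$ distance from
$\{h\in\HK\cap\ell_1:\|h\|_K\le e^{CS_n}\}$ is at most $C\eps_n$ for every
$n$. These sets are closed, convex and symmetric, and \eqref{eq:log} holds
exactly on $\bigcup_{C\in\mathbb N}E_C$. Since $S_n\ge\eps_1^2$, every
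multiple of $E_C$ lies in some $E_{C'}$.

Under \eqref{eq:delay}, some $E_C$ contains all the $e_j$. It then contains
the unit ball of $\ell_1$, so the union is $\ell_1$. Conversely, if the union
is not meagre, some $E_C$ has an interior point, and by convexity and symmetry
it contains a ball centered at the origin. This gives \eqref{eq:delay}.
Baire's theorem and the necessity of \eqref{eq:log} complete the proof.
\end{proof}

\begin{corollary}
If $K$ is RKHS-stable, that is $\HK\subset\ell_1$, then for every rate $\eps$
there is a residual set of stable systems at which no prior with covariance
$K$ attains $\eps$.
\end{corollary}

\begin{proof}
RKHS-stable kernels have finite trace \citep{BP}, so $K(j,j)\to0$. If
$\|h-e_j\|_2\le1/2$, then $1/4\le h(j)^2\le K(j,j)\|h\|_K^2$. Hence
$\sup_j\varphi_K(e_j,1/2)=\infty$ and \eqref{eq:delay} fails.
\end{proof}

Unrestrictive covariances can therefore be found only among the kernels that
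\citep{PB} added to the classical stable ones.

\subsection{A spectral characterization for stationary kernels}

Consider $K(i,j)=\int e^{\mathrm i(i-j)\omega}f(\omega)\,d\mu$, where
$f\ge0$ is even.

\begin{theorem}[Spectral criterion]\label{thm:spectral}
Let $K$ be stationary and stability-compatible, with bounded spectral density
$f$. Then $K$ is unrestrictive at $\eps$ if and only if, for some $C$,
\begin{equation}\label{eq:spec}
\mu\{\omega:\log(1/f(\omega))>CS_n\}\le C\eps_n^2\qquad\text{for all }n .
\end{equation}
In particular, for $p>0$, the kernel is unrestrictive at $n^{-p/(2p+2)}$ if
and only if $\log f$ belongs to weak $L^p$, that is,
$\mu\{\log(1/f)>t\}=O(t^{-p})$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Since $a^\top Ka=\int|\widehat a|^2f\,d\mu$ and $f$ is bounded, $\HK$ embeds
continuously in $\ell_2$, and \eqref{eq:aron} extends to all $a\in\ell_2$. For
$t>0$ let $E=\{f<e^{-t}\}$ and define
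\[
v_j(i)=\int_Ee^{\mathrm i(i-j)\omega}\,d\mu,\qquad i,j\ge1 .
\]
These sequences are real, with $v_j(j)=\mu(E)$ and $\|v_j\|_2^2\le\mu(E)$.

Assume \eqref{eq:spec} and take $t=CS_n$. For finitely supported $a$,
\[
|\langle a,e_j-v_j\rangle|\le\int_{E^c}|\widehat a|\,d\mu
\le e^{t/2}(a^\top Ka)^{1/2}.
\]
Thus $e_j-v_j$ has squared RKHS norm at most $e^{CS_n}$, and it lies within
$\sqrt C\eps_n$ of $e_j$ in $\ell_2$. By compatibility it is a limit of stable
elements in $\HK$, hence also in $\ell_2$. This gives \eqref{eq:delay} with a
larger constant.

Conversely, assume \eqref{eq:delay}. Pick $h_j\in\HK$ with
$\|h_j-e_j\|_2\le C\eps_n$ and $\|h_j\|_K^2\le e^{CS_n}$. Then
\[
\mu(E)=\langle v_j,e_j-h_j\rangle+\langle v_j,h_j\rangle
\le C\eps_n\,\mu(E)^{1/2}+e^{CS_n/2}\Big(\int|\widehat v_j|^2f\,d\mu\Big)^{1/2}.
\]
As $j\to\infty$, $e^{\mathrm ij\omega}\widehat v_j\to\mathbf 1_E$ in
$L^2(\mu)$, so the last integral tends to $\int_Ef\,d\mu\le e^{-t}\mu(E)$.
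Hence $\mu(E)^{1/2}\le C\eps_n+e^{(CS_n-t)/2}$. The choice
$t=CS_n+2|\log\eps_n|=O(S_n)$ yields \eqref{eq:spec}.

Finally, for $\eps_n=n^{-p/(2p+2)}$ one has $S_n\asymp n^{1/(p+1)}$ and
$\eps_n^2\asymp S_n^{-p}$.
\end{proof}

\begin{corollary}
Every stationary kernel with a spectral density satisfying the Szeg\H{o}
condition $\int\log f\,d\mu>-\infty$ is unrestrictive at the rate $n^{-1/4}$.
The exponent $1/4$ cannot be increased.
\end{corollary}

\begin{proof}
Let $K'$ have density $\min(f,1)$. Both kernels satisfy the Szeg\H{o}
condition, so both are stability-compatible \citep[Proposition~2]{PB}. By
Markov's inequality, Theorem~\ref{thm:spectral} applies to $K'$ with $p=1$.
Since $K'\preceq K$, we have $\varphi_K\le\varphi_{K'}$. Sharpness is shown in
the next example.
\end{proof}

\paragraph{A flat spectral zero}
Let $f(\omega)=\exp(-|\omega|^{-1/p})$ with $p>0$. This density is Lipschitz
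on the circle, so the kernel sections are summable and $K$ is
stability-compatible. It is unrestrictive at $n^{-a}$ exactly when
$a\le p/(2p+2)$. The Szeg\H{o} condition holds for all $p>1$, and the
threshold tends to $1/4$ as $p\downarrow1$.

\paragraph{RBF and ARMA covariances}
These kernels have summable sections. The RBF density is continuous and
positive, while an ARMA density has finitely many zeros, each of finite order.
In both cases $\mu\{\log(1/f)>t\}=O(e^{-ct})$ for some $c>0$. Since
$|\log\eps_n|=O(S_n)$, these kernels are unrestrictive at every rate. Thus
\emph{for any stable prior there is a stable prior with RBF covariance that
attains all of its regular rates at all systems}. Indeed, the prior built in
the proof of Theorem~\ref{thm:main} depends only on $K$ and $\nu$.

\section{A uniformly best prior for exponentially decaying kernels}
\label{sec:best}

An unrestrictive covariance does not single out a best prior. It allows the
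rate at each system separately, but no prior attains a common rate on all of
$\ell_1$. Indeed, by Lemma~\ref{lem:mass} and a packing argument, the systems
where a prior attains $\eps$ lie in countably many sets that are totally
bounded in $\ell_2$, and such sets are nowhere dense in $\ell_1$.

The situation is different for the TC kernel $K(i,j)=\beta^{\max(i,j)}$ and
for the diagonal/correlated and stable spline kernels \citep{PDN,COL}. Let
$T_g(m)=(\sum_{j>m}g_j^2)^{1/2}$ be the error of the best FIR approximation of
length $m$.

\begin{theorem}\label{thm:best}
Suppose that $K(j,j)\le c\beta^j$ for some $c>0$ and $0<\beta<1$. There is
$\Pi^*\in\PK$ that attains, at every $g\in\ell_1$, every regular rate attained
at $g$ by any prior in $\PK$. For the TC kernel, these are exactly the regular
rates such that, for some $A$,
\begin{equation}\label{eq:tail}
T_g(\lceil AS_n\rceil)\le A\eps_n\qquad\text{for all }n .
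\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:best}. The competing priors may be designed
with knowledge of $g$. Condition \eqref{eq:tail} is the usual balance between
the squared bias $T_g(m)^2$ and the variance $m/n$ of an FIR model, and it
does not depend on $\beta$.

\paragraph{Polynomial tails}
Let $T_g(m)\asymp m^{-s}$ with $s>0$. By \eqref{eq:tail}, the fastest regular
rate under the TC covariance is $n^{-s/(2s+1)}$. The prior $\Pi^*$ attains it
for all $s$ at once, with no logarithmic factor. For the Gaussian prior with
the same covariance, \eqref{eq:gauss} gives
$T_g(m)\le C\eps_n+O((n\beta^m)^{1/2})$. Taking $m$ to be a large multiple of
$\log n$ shows that its rate is no faster than $(\log n)^{-s}$.

\paragraph{Echo trains}
Let $g=\sum_{i\ge1}a_ie_{j_i}$, with unknown delays $2^{i-1}<j_i\le2^i$ and
amplitudes $|a_i|\asymp2^{-si}$. Again $T_g(m)\asymp m^{-s}$. For each
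$q\ge1$, let $\nu$ spread mass $2^{-q}$ uniformly over the $e^{O(q^2)}$
sequences having at most $q$ nonzero entries, at lags up to $2^q$ and with
values in $2^{-q}\mathbb Z\cap[-q,q]$. Then
$\log(1/\nu(B(g,2^{-k})))=O(k^2)$. For the RBF kernel $\HK=\ell_2$, so
$\varphi_K(g,\cdot)$ is bounded and $\rho_n(g)=O(\log^2n)$.
Proposition~\ref{prop:oracle} gives the last line of the following strict
hierarchy, which separates the gain due to the distribution from the gain due
to the covariance.
\begin{center}
\begin{tabular}{ll}
\toprule
Prior & Rate at an echo train\\
\midrule
Gaussian, fixed TC covariance & no faster than $(\log n)^{-s}$\\
Best stable prior with TC covariance & $n^{-s/(2s+1)}$\\
One stable prior with RBF covariance, for all trains & $O(n^{-1/2}\log n)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Consistency in the BIBO norm}
\label{sec:bibo}

Although no rate is common to all stable systems, one may still ask for
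convergence at each of them, and in the norm that defines stability. Call
$\Pi$ \emph{universally BIBO-consistent} if $\Pi_n(\|\theta-g\|_1>r)\to0$ in
probability for every true system $g\in\ell_1$ and every $r>0$.

\begin{theorem}\label{thm:bibo}
A kernel $K$ is the covariance of a centered, universally BIBO-consistent
stable prior if and only if
\[
\overline{\HK\cap\ell_1}^{\,\HK}=\HK
\qquad\text{and}\qquad
\overline{\HK\cap\ell_1}^{\,\ell_1}=\ell_1 .
\]
The prior can then be chosen so that $\int\|\theta-g\|_1\,d\Pi_n\to0$ in
probability for every $g\in\ell_1$. In particular, its posterior mean
converges in $\ell_1$.
\end{theorem}

The proof is in Appendix~\ref{app:bibo}. The first equality is
stability-compatibility. The second holds whenever $\HK$ contains all FIR
sequences, as it does for TC and RBF.

\section{Conclusions}

Beyond Gaussianity, a covariance limits identification through the logarithm
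of its RKHS approximation cost, and at regular rates this is its only effect.
The criterion shows that RKHS-stable kernels always exclude most systems from
a given rate, while RBF and ARMA covariances exclude none. It also turns the
Szeg\H{o} condition into a convergence rate and determines the best
performance compatible with the TC covariance.

Some limits of the analysis should be kept in mind. The input is white and
Gaussian. The lower bounds concern the posterior distribution, and they do not
rule out a posterior mean that converges faster than its posterior. For rates
that are not regular, such as $n^{-1/2}$, a gap of order at most
$\sqrt{\log n}$ remains. Finally, our priors are discrete constructions that
establish what is attainable. They provide a benchmark for computationally
convenient families such as the two-scale priors of \citep{PB}.

\appendix

\section{Toeplitz quadratic forms}
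\label{app:toeplitz}

We prove Lemma~\ref{lem:toep}. The vector $U_nd$ is centered Gaussian, and its
covariance $\Sigma$ is the $n\times n$ Toeplitz matrix with symbol
$|\widehat d|^2$. Thus $\operatorname{tr}\Sigma=n\|d\|_2^2$ and
$\|\Sigma\|\le\|d\|_1^2$. This gives the mean of $Q=Q_n(d)$ and the bound on
$\operatorname{Var}Q=2\operatorname{tr}\Sigma^2$. For $s>0$, Markov's
inequality gives
\begin{equation}\label{eq:chernoff}
\Prob(Q\le q)\le e^{sq/2}\,\E e^{-sQ/2}=e^{sq/2}\det(I+s\Sigma)^{-1/2}.
\end{equation}
Since $\det(I+s\Sigma)\ge s\operatorname{tr}\Sigma$, the choice $q=\tau n$ and
$s=1/q$ proves \eqref{eq:small}.

The matrix $I+s\Sigma$ is Toeplitz with symbol $1+s|\widehat d|^2$. Its
determinant is the product of $n$ prediction error variances based on finite
pasts. Each is at least the infinite-past variance, which equals
$\exp\int\log(1+s|\widehat d|^2)\,d\mu$ by Szeg\H{o}'s formula \citep{GS}.
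Take $s=b^{-2}$ and use $\log(1+z)\ge\frac12\min(z,1)$ to obtain
\[
\log\det(I+s\Sigma)\ge\frac n{2b^2}\int\min(|\widehat d|,b)^2\,d\mu .
\]
Substitution in \eqref{eq:chernoff} proves \eqref{eq:lower}.\qed

\section{Construction of the uniformly best prior}
\label{app:best}

We prove Theorem~\ref{thm:best}. Since $h(j)^2\le c\beta^j\|h\|_K^2$ for
$h\in\HK$, the kernel is RKHS-stable, and so stability-compatible.

\emph{Condition \eqref{eq:log} implies \eqref{eq:tail}.} Take $h$ with
$\|h-g\|_2\le C\eps_n$ and $\|h\|_K^2\le e^{CS_n}$. Then
$T_h(m)^2\le c\,e^{CS_n}\beta^m/(1-\beta)$. If $A$ is large, this is at most
$\eps_n^2$ for $m\ge AS_n$, and therefore $T_g(m)\le(C+1)\eps_n$.

\emph{For TC the converse holds.} This kernel is the covariance of
$\sum_{k\ge i}\xi_k$, where the $\xi_k$ are uncorrelated with variances
$(1-\beta)\beta^k$. The truncation $h$ of $g$ at lag $m$ therefore satisfies
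\[
\|h\|_K^2=\sum_{j\le m}\frac{(h(j)-h(j+1))^2}{(1-\beta)\beta^j}
\le\frac{4\|g\|_2^2}{(1-\beta)\beta^m}.
\]
Taking $m=\lceil AS_n\rceil$ shows that \eqref{eq:tail} implies
\eqref{eq:log}.

\emph{The reference prior.} For $m\ge1$, fix a $1$-net $V_m$ of the Euclidean
ball of radius $4$ in $\mathbb R^m$, with at most $9^m$ points. We view these
points as FIR sequences. Let $v_k$, $k\in\mathbb Z$, be independent, each
obtained by drawing $m$ with probability $2^{-m}$ and then a uniform point of
$V_m$. Let $\nu$ be the law of
\[
\sum_{k=1-I_0}^{I_1}2^{-k}v_k,
\]
where $I_0$ and $I_1$ are independent of each other and of the $v_k$, and take
the value $i\ge1$ with probability $2^{-i}$. Let $\Pi^*$ be the prior that
Proposition~\ref{prop:oracle} associates with $\nu$.

Fix $g$. Let $m_k$ be the least $m\ge1$ with $T_g(m)\le2^{-k}$, and let
$g^{[k]}$ be the truncation of $g$ at lag $m_k$. Choose $k_0\le0$ with
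$\|g\|_2\le2^{-k_0}$. We can choose successively $z_k\in V_{m_k}$, $k\ge k_0$,
so that $s_k=\sum_{i=k_0}^k2^{-i}z_i$ lies within $2^{-k}$ of $g^{[k]}$.
Indeed, with $s_{k_0-1}=0$, the difference $g^{[k]}-s_{k-1}$ is supported on
the first $m_k$ lags and, by induction, has norm at most $4\cdot2^{-k}$. Since
$\Prob(v_i=z_i)\ge18^{-m_i}$ and $\|s_k-g\|_2\le2^{1-k}$, for $k\ge1$ we get
\begin{equation}\label{eq:chain}
\log\frac1{\nu(B(g,2^{1-k}))}\le(1-k_0)+k+3\sum_{i=k_0}^km_i
\le4\sum_{i=k_0}^km_i .
\end{equation}

\emph{Conclusion.} Let $\eps$ be a regular rate satisfying \eqref{eq:log} at
$g$, and hence \eqref{eq:tail}. For large $i$, let $n_i$ be the least power of
two with $A\eps_{n_i}\le2^{-i}$. Since $\eps_{2n}\ge\eps_n/\sqrt2$, we have
$A\eps_{n_i}>2^{-i-1}$, so the $n_i$ are strictly increasing. By
\eqref{eq:tail} and regularity, $m_i=O(n_i\eps_{n_i}^2)$.

If $n_k\le n<n_{k+1}$, then $2^{1-k}\le8A\eps_n$, and by \eqref{eq:dyadic} the
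right side of \eqref{eq:chain} is $O(S_n)$. Thus
$\nu(B(g,8A\eps_n))\ge e^{-O(S_n)}$. Together with \eqref{eq:log}, this gives
$\rho_n(g)=O(n\eps_n^2)$, so $\Pi^*$ attains $\eps$ at $g$. By
Theorem~\ref{thm:main}, every rate attained at $g$ by a member of $\PK$
satisfies \eqref{eq:log}.\qed

\section{Proof of the consistency criterion}
\label{app:bibo}

We prove Theorem~\ref{thm:bibo}, starting with necessity. The first equality
holds because $\PK\ne\emptyset$. A universally BIBO-consistent prior gives
positive mass to every closed ball of $\ell_1$ of positive radius. By
Lemma~\ref{lem:cheb}, every such ball contains an element of $\HK\cap\ell_1$,
which is the second equality.

For sufficiency, let $\mathcal G_k$ be the finite set of sequences supported
on $\{1,\dots,k\}$ with entries in $2^{-k}\mathbb Z\cap[-k,k]$. For
$v\in\mathcal G_k$ choose $h_{k,v}\in\HK\cap\ell_1$ with
$\|h_{k,v}-v\|_1\le8^{-k}$ and $h_{k,-v}=-h_{k,v}$. We call $k$ the level of
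this atom, and treat atoms with different labels as distinct. Set
\[
W_k=\sum_{i\le k}\sum_{v\in\mathcal G_i}(1+\|h_{i,v}\|_1)^4(1+\|h_{i,v}\|_K^2),
\qquad m_k=32^kW_k .
\]
Let $\Pi^0$ give mass $e^{-m_k}$ to each atom of level $k$. Since
$\sum_kW_ke^{-m_k/2}\le\sum_k2\cdot32^{-k}<1/2$, Lemma~\ref{lem:complete}
gives $\Pi=\Pi^0+\Gamma\in\PK$.

Fix $g\in\ell_1$. Let $G=1+\|g\|_1$ and $\kappa=\max\{k:m_k\le n\}$, which
tends to infinity with $n$. By Lemma~\ref{lem:toep}, the variable
\[
Z_n(\theta)=n^{-1}\log\Lambda_n(\theta)+\tfrac12\|\theta-g\|_2^2
\]
is centered, with variance at most $G^4(1+\|\theta\|_1)^4/n$. Chebyshev's
inequality shows that
\begin{equation}\label{eq:ulln}
|Z_n(\theta)|\le4^{-\kappa}\qquad\text{for all atoms of level at most }\kappa,
\end{equation}
except with probability at most $G^416^\kappa W_\kappa/n\le G^42^{-\kappa}$.
There are atoms arbitrarily close to $g$, so \eqref{eq:ulln} implies
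$\Prob(D_n\ge e^{-\tau n})\to1$ for every $\tau>0$. Hence
$\Prob(D_n\ge e^{-a_n})\to1$ for some sequence $a_n=o(n)$.

Fix a large $k_0$. Three parts of $\int\|\theta-g\|_1\,d\Pi_n$ tend to zero in
probability. For $\Gamma$ this is \eqref{eq:gamma}. The levels above $\kappa$
contribute a numerator with mean at most
$G\sum_{k>\kappa}W_ke^{-m_k}\le Ge^{-n/2}$. The levels below $k_0$ contain
finitely many atoms, and by \eqref{eq:ulln} each one different from $g$ has an
exponentially small likelihood ratio.

It remains to treat the levels $k_0\le k\le\kappa$. Let $g^{(k)}$ be the
truncation of $g$ at lag $k$. If $k_0$ is large, then for every
$v\in\mathcal G_k$,
\[
\Big|\,\|h_{k,v}-g\|_2^2-\|v-g^{(k)}\|_2^2-T_g(k)^2\,\Big|
\le8^{-k}\big(2k^{3/2}+2G\big)\le4^{-k},
\]
and some $v^*\in\mathcal G_k$ has $\|v^*-g^{(k)}\|_2^2\le k4^{-k}$. Call
$h_{k,v}$ \emph{bad} if $\|v-g^{(k)}\|_2^2>2^{-k}$. For a bad atom,
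\eqref{eq:ulln} gives
\[
\frac1n\log\frac{\Lambda_n(h_{k,v})}{\Lambda_n(h_{k,v^*})}
\le-\frac{2^{-k}-(k+2)4^{-k}}2+2\cdot4^{-\kappa}\le-\frac{2^{-k}}4 .
\]
The two atoms have equal prior mass, so the bad one has posterior mass at most
$\exp(-n2^{-\kappa}/4)$. All bad atoms together contribute at most
$GW_\kappa\exp(-16^\kappa W_\kappa/4)$, which tends to zero. Every other atom
satisfies
\[
\|h_{k,v}-g\|_1\le8^{-k}+\sqrt{k2^{-k}}+\|g-g^{(k)}\|_1 .
\]
The supremum of the right side over $k\ge k_0$ tends to zero as
$k_0\to\infty$, which completes the proof.\qed

\end{document}
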